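# The Price of Private Noise in Cooperative Multiplayer Bandits with an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative bandit problem of Chang and Lu, the players see one another's actions, cannot talk, and each receive a private noisy copy of the team's reward. When rewards are stationary, the private noise does not change the order of the regret. We ask whether this remains true when the rewards react to past play. We give the players a fresh public coin in every round, since without one the regret is linear. With a common reward they then achieve $\tilde O(\sqrt T)$ regret. We show that with private $\sigma$-subgaussian noise, $\sigma\le1$, the minimax regret is

$$\tilde\Theta\big(\sqrt T+\sqrt\sigma\,T^{7/12}\big)$$

for any fixed numbers of players and arms, each at least two. The lower bound holds even if only one player is noisy. The algorithm that attains it rounds private exponential weights to a random grid, and signals by deviating only when the rounding is in doubt.

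## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls an arm and sees the reward of that arm alone. Its regret is the reward it loses relative to the best fixed arm. Over $T$ rounds the minimax regret has order $\sqrt T$. This rate is the same whether the rewards are stationary or are set by an adversary who has seen all past play [3]. Bounded noise in the observed rewards does not change it either.

In the multiplayer model of Chang, Jafarnia-Jahromi and Jain [5], each player controls one coordinate of a joint action. Chang and Lu [6] treat the case in which joint actions are public but each player sees an independent copy of the reward. Their players follow a common schedule. A player whose confidence intervals rule out a joint action announces this by deviating from the schedule. The resulting regret is $O(\sqrt{T\log T})$, so the private noise costs essentially nothing.

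This argument depends on stationarity, since the team makes only one irreversible decision per joint action. In a reactive environment, such as drivers responding to a system of traffic lights, the team must keep randomizing and keep revising its probabilities. Each player makes these revisions from different data. We ask how much regret this disagreement causes.

**Our Contributions.** We determine the minimax regret as a function of the horizon $T$ and the noise level $\sigma$, up to logarithmic factors. Private noise is harmless for $\sigma\le T^{-1/6}$. At constant $\sigma$, for instance with Bernoulli rewards, it raises the exponent from $1/2$ to $7/12$.

The lower bound covers every strategy, including arbitrary signalling through actions. It needs only one noisy player, so the worst-informed player sets the rate. If some player ignores its rewards altogether, the regret is $\Omega(T^{2/3})$. This reverses the stationary situation, where one informed player can issue all the eliminations of [6] alone.

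**Related Work.** The deviation signal of [6] has since been used with heavy-tailed rewards [8] and with KL confidence intervals [14], again for stationary rewards. We know of no earlier bounds for this model against an adaptive adversary.

Adversarial rewards have been studied in the collision model, where players try to occupy distinct arms. Alatur, Levy and Krause [2] obtain $\tilde O(T^{2/3})$ regret with a coordinator whose followers ignore their rewards. Bubeck, Li, Peres and Sellke [4] obtain $\tilde O(\sqrt T)$ for two players with collision information. Gan [9] obtains it for any number of players without collision information. The last two results assume an oblivious adversary. It is also shown in [4] that an adaptive adversary forces linear regret when there is no shared randomness, and our Proposition 4 is the analogue of that fact. From [4] we also take the idea of fixing the recording probabilities at synchronization times.

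Agreement between independent noisy runs is the subject of replicable learning. Impagliazzo, Lei, Pitassi and Sorrell [11] use rounding to a randomly shifted grid, a device that also appears in [12]. Their continuity argument for the coin problem underlies our Lemma 10. Ahmadi, Bhandari and Blum [1] combine blocks with such rounding to get $\tilde O(T^{5/6})$ regret in online linear optimization. There, two runs must agree in all rounds against an oblivious adversary. Our players may disagree, at a cost, and may repair their disagreements. Finally, hidden random walks were used for lower bounds by Dekel, Ding, Koren and Peres [7].

## 2 Preliminary

There are $M\ge2$ players with $K\ge2$ arms each. The set of joint actions is $\mathcal A=[K]^M$, and $N=K^M$. We write $\boldsymbol a[i]$ for the $i$th coordinate of $\boldsymbol a$. The horizon $T\ge2$ and the noise level $\sigma\in[0,1]$ are known. Round $t$ proceeds as follows.

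1. For each $\boldsymbol a\in\mathcal A$, the adversary chooses a $\sigma$-subgaussian distribution on $[0,1]$, with mean $\mu_t(\boldsymbol a)$. It knows the players' strategy and everything that happened in earlier rounds.
2. A fresh *public coin* $\omega_t$, uniform on $[0,1]$, is announced. It can be split into countably many independent variables.
3. The players pull arms simultaneously, forming the joint action $\boldsymbol a_t$.
4. Everyone observes $\boldsymbol a_t$. Each player $i$ privately receives an independent draw $X_t^i$ from the distribution of $\boldsymbol a_t$.

A player's choice may depend on the coins so far, the past joint actions, its own past rewards and a private seed. The seeds are independent. The regret is

$$R_T=\mathbb E\Big[\max_{\boldsymbol a}\sum_{t=1}^T\mu_t(\boldsymbol a)-\sum_{t=1}^T\mu_t(\boldsymbol a_t)\Big].$$

Let $R_T^*(\sigma)$ be its infimum over strategies of the supremum over adversaries.

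For $\sigma=0$ all players have the same information. They can then use the coins to run one copy of Exp3.P [3], with regret $\tilde O(\sqrt{NT})$. Any larger rate is therefore caused by the private noise.

Logarithms are natural, and $c,C$ denote positive absolute constants.

## 3 Main Results

In our algorithm, `mEXP3-Grid`, each player runs exponential weights over all of $\mathcal A$ on its own rewards. Let

$$L=\lceil5\log T\rceil,\qquad \rho=\sqrt{NT}+\sqrt\sigma\,N^{5/12}T^{7/12},\qquad k=\lceil N^{2/3}T^{1/3}\rceil,$$

$$\eta=\frac1\rho,\qquad\beta=\frac2{NT},\qquad\gamma=8L\sqrt{\frac NT},\qquad\alpha=\frac{1-\gamma}2 .$$

Player $i$ holds a score vector $x^i\in\mathbb R^{\mathcal A}$. The players also hold an *anchor* $y$, which is the last score vector on which they all agreed. They keep counts $n_{\boldsymbol a}$ of the samples recorded since then. All of these start at zero. Let $p^i\propto e^{x^i}$ and $p^0\propto e^{y}$ be the corresponding distributions on $\mathcal A$, and put

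$$q(\boldsymbol a)=\Big(\alpha-\frac1k\Big)p^0(\boldsymbol a)+\frac\gamma N,\qquad w_{\boldsymbol a}=\sqrt{\frac k{NT\,q(\boldsymbol a)}},\qquad b_{\boldsymbol a}=\frac{2\sigma\eta\sqrt{Ln_{\boldsymbol a}}}{q(\boldsymbol a)} .$$

The interval $I_{\boldsymbol a}=[x^1(\boldsymbol a)-b_{\boldsymbol a},\,x^1(\boldsymbol a)+b_{\boldsymbol a}]$ is player 1's confidence interval for the scores of the other players.

The players draw from nearby distributions $\nu^1,\dots,\nu^M$ by *correlated sampling* [10, 13]. The coin supplies independent pairs $(A_j,Y_j)$, uniform on $\mathcal A\times[0,1]$. Player $i$ takes the first $A_j$ with $Y_j<\nu^i(A_j)$, which has law $\nu^i$.

> **Algorithm 1: `mEXP3-Grid`**
>
> A round that is not part of a message is *ordinary*. In each ordinary round the coin selects one of the following types.
>
> - **Sample round for $\boldsymbol a$**, with probability $q(\boldsymbol a)$. The team plays $\boldsymbol a$. Player $i$ adds $\eta X_t^i/q(\boldsymbol a)$ to $x^i(\boldsymbol a)$, and $n_{\boldsymbol a}$ increases by one.
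> - **Free round**, with probability $\alpha$. Player $i$ draws a joint action from $\nu^i=2p^i-p^0$ by correlated sampling and pulls its own coordinate of that action.
> - **Check round**, with probability $1/k$. The coin supplies $\boldsymbol c\sim p^0$ and an independent $U$, uniform on $[0,1]$.
>   1. The grid for $\boldsymbol a$ is $w_{\boldsymbol a}(\mathbb Z+U)$. Player 1 *flags* $\boldsymbol a$ if $I_{\boldsymbol a}$ contains the midpoint of two consecutive grid points.
>   2. The team plays $\boldsymbol c$, except that player 1 pulls a different arm if anything is flagged.
>   3. Each player rounds each of its scores to the nearest grid point.
>   4. If player 1 deviated, it next sends a message listing the flagged actions and its rounded scores for them. The others adopt these values.
>
> After these updates, whatever the type, each player adds $\beta/q(\boldsymbol a)$ to $x^i(\boldsymbol a)$ for every $\boldsymbol a$. After a check round, each player then sets $y=x^i$ and resets the counts to zero.

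A message is sent at one bit per round, with player 1 pulling arm 1 or arm 2. The entry for a flagged $\boldsymbol a$ has three fixed-length parts:

- the name of $\boldsymbol a$;
- the number of grid steps, in $\{0,\dots,T\}$, from the grid point nearest $y(\boldsymbol a)$ to the rounded score;
- a bit saying whether another entry follows.

An entry takes at most $L$ rounds. If an instruction is ever undefined, which we show is unlikely, the player pulls arm 1 from then on.

### 3.1 Example

Take two players with two arms each, and use illustrative numbers. Suppose that in a check round the actions $(1,1)$ and $(2,2)$ both have $b_{\boldsymbol a}=0.01$ and grid $\{\dots,0.43,0.53,\dots\}$. The relevant midpoint is $0.48$.

| $\boldsymbol a$ | $x^1(\boldsymbol a)$ | $x^2(\boldsymbol a)$ | $I_{\boldsymbol a}$ | flagged |
|---|---|---|---|---|
| $(1,1)$ | 0.452 | 0.447 | $[0.442,0.462]$ | no |
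| $(2,2)$ | 0.483 | 0.476 | $[0.473,0.493]$ | yes |

For $(1,1)$, both players round to $0.43$, and their discrepancy disappears without any signal. For $(2,2)$, they would round to different points. Player 1 cannot see $x^2$, but its interval reveals the risk. It deviates from $\boldsymbol c$ and sends the value $0.53$.

### 3.2 Discussion

The following heuristic count explains the exponent. Fix $N$, ignore logarithms, and let $w$ be the grid spacing. Exponential weights cost $1/\eta+\eta T$. Rounding is unbiased and adds $Tw^2/(k\eta)$, so we can afford $w=\sqrt{k/T}$.

Between check rounds the scores drift apart by $\sigma\eta\sqrt k$. This is also the probability that a free round is miscoordinated. A check round raises a flag with probability $\sigma\eta\sqrt k/w$. The total cost is therefore

$$\frac1\eta+\eta T+\sigma\eta\Big(T\sqrt k+\frac{T^{3/2}}k\Big).$$

The bracket is smallest at $k\asymp T^{1/3}$, where it has order $T^{7/6}$. Optimizing $\eta$ gives $\sqrt T+\sqrt\sigma\,T^{7/12}$.

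It matters that most check rounds are silent. Sending a message at every check round would cost $T/k$, and at $\sigma=1$ the same count would give only $T^{3/5}$.

### 3.3 Regret Bounds

**Theorem 1.** *If $T\ge(16L)^6N$, then against every adversary `mEXP3-Grid` satisfies*

$$R_T\le CL^{3/2}\big(\sqrt{NT}+\sqrt\sigma\,N^{5/12}T^{7/12}\big).$$

For shorter horizons, every strategy has $R_T\le T\le(16L)^3\sqrt{NT}$.

**Theorem 2.** *Let $T\ge1000$ and $\sigma\in(0,1]$.*

*(a) For every strategy there is an adversary, observing only past coins and joint actions, for which $R_T\ge c\sqrt\sigma\,T^{7/12}$.*

*(b) This remains true if all players but one observe $\mu_t(\boldsymbol a_t)$ exactly.*

*(c) If some player's choices do not depend on its rewards, the bound improves to $R_T\ge cT^{2/3}$.*

Against noiseless rewards the team can be simulated by a single learner with $N$ arms. Every such learner has worst-case regret at least $\frac1{20}\min\{\sqrt{NT},T\}$ [3, Theorem 5.1]. Together with the two theorems, this gives the minimax rate.

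**Corollary 3.** *For fixed $K,M\ge2$, uniformly in $\sigma\in[0,1]$,*

$$R_T^*(\sigma)=\tilde\Theta\big(\sqrt T+\sqrt\sigma\,T^{7/12}\big).$$

The coins cannot be removed from the model.

**Proposition 4.** *Without public coins, every strategy has $R_T\ge T/4$ against some adversary, even for $\sigma=0$.*

## 4 Proofs

We begin with two standard facts. The first is the Azuma–Hoeffding inequality.

**Lemma 5.** *If $\xi_1,\xi_2,\dots$ is a martingale difference sequence whose terms are conditionally $\kappa$-subgaussian, then $P\big(|\xi_1+\dots+\xi_n|>\kappa\sqrt{2Ln}\big)\le2e^{-L}$.*

The second is the rectangle property of communication protocols. A player's *private history* consists of its seed and the rewards it has seen.

**Lemma 6.** *Suppose the adversary's choices depend only on its own randomness, the past coins and the past joint actions. Condition on the randomness it has used, the coins and the joint actions up to a given round. Then the players' private histories up to that round are independent.*

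**Proof.** The conditioning fixes the law of every reward. The conditional law of the private histories is thus proportional to a product of seed laws and reward laws, multiplied by an indicator. The indicator says that each player's strategy produces that player's coordinates of the given joint actions. It is a product over players, and its $i$th factor involves only the $i$th private history. $\square$

### 4.1 Proof of Theorem 1

The assumption on $T$ gives

$$\gamma\le\frac14,\qquad 8\le k\le\frac{\sqrt{NT}}{8L},\qquad q(\boldsymbol a)\ge\frac{p^0(\boldsymbol a)}4,\qquad\frac1{q(\boldsymbol a)}\le\frac{\sqrt{NT}}{8L}.\tag{1}$$

Also $\eta\le1/\sqrt{NT}$.

Divide the ordinary rounds into *blocks*, each ending at a check round or at the horizon. Consider the start of an ordinary round, and let $\ell$ be the number of earlier rounds in its block. Call the round *good* if, for all $i$ and $\boldsymbol a$,

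$$\ell\le kL,\qquad n_{\boldsymbol a}\le2kLq(\boldsymbol a)+L,\qquad|x^i(\boldsymbol a)-x^1(\boldsymbol a)|\le b_{\boldsymbol a}.\tag{2}$$

Let $\mathcal G$ be the set of ordinary rounds before the first one that is not good. Whether $t\in\mathcal G$ is determined before round $t$.

Consider a good round of a block that began with common scores. By (1) and (2),

$$0\le x^i(\boldsymbol a)-y(\boldsymbol a)\le\frac{\eta n_{\boldsymbol a}+\beta\ell}{q(\boldsymbol a)}\le2\eta kL+\frac{\eta L+\beta kL}{q(\boldsymbol a)}\le\frac12 .\tag{3}$$

Hence $p^0/2\le p^i\le2p^0$, so $\nu^i$ is a probability distribution. Since $1/w_{\boldsymbol a}\le T$, the grid offsets in any message lie in $\{0,\dots,T\}$.

If this round is a check round and $\boldsymbol a$ is not flagged, all the scores $x^i(\boldsymbol a)$ lie in $I_{\boldsymbol a}$ and round to the same point. Flagged scores are copied from player 1. So the next block also begins with common scores. By induction, throughout $\mathcal G$ the algorithm is well defined and the players agree on $y$, $q$ and the counts.

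**Lemma 7.** *With probability at least $1-4/T$, every ordinary round belongs to $\mathcal G$.*

**Proof.** Condition on the past at the start of a block with common scores. The round types in the block are independent draws from one distribution, stopped at the first check round. The first condition in (2) therefore fails with probability at most $(1-1/k)^{kL}\le e^{-L}$.

While that condition holds, $n_{\boldsymbol a}$ is bounded by a variable $S\sim\mathrm{Bin}(kL,q(\boldsymbol a))$. We have $\mathbb Ee^S\le e^{2kLq(\boldsymbol a)}$. By Markov's inequality, the second condition fails for $\boldsymbol a$ with probability at most $e^{-L}$.

Finally, $x^i(\boldsymbol a)-x^1(\boldsymbol a)$ equals $\eta/q(\boldsymbol a)$ times the sum of $X_t^i-X_t^1$ over the block's sample rounds for $\boldsymbol a$. These terms are martingale differences and are conditionally $\sqrt2\sigma$-subgaussian. Pad them with zeros after the block ends. Lemma 5 bounds the failure probability by $2e^{-L}$ for each value of $n_{\boldsymbol a}$.

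There are at most $T$ blocks, $T$ joint actions, $T$ players and $T$ positive values of $n_{\boldsymbol a}$. Since $e^{-L}\le T^{-5}$, a union bound completes the proof. $\square$

Next we show that rounding does not harm player 1's learning. Write $p_t^1$ for $p^1$ at the start of round $t$.

**Lemma 8.**

$$\mathbb E\Big[\max_{\boldsymbol a}\sum_{t\in\mathcal G}\mu_t(\boldsymbol a)-\sum_{t\in\mathcal G}\langle p_t^1,\mu_t\rangle\Big]\le(2\log N+64)\rho .$$

**Proof.** Fix $t\in\mathcal G$. Let $\mathbb E_t$ condition on the past and on the adversary's choice in round $t$, but not on $\omega_t$.

The round changes $x^1(\boldsymbol a)$ by $z+v$, where $v=\beta/q(\boldsymbol a)$. In a sample round for $\boldsymbol a$, we have $z=\eta X_t^1/q(\boldsymbol a)$. In a check round, $z$ is the rounding error, which is uniform on $[-w_{\boldsymbol a}/2,w_{\boldsymbol a}/2]$ because $U$ is fresh. Otherwise $z=0$. By (1), $|z|\le1/2$ and $v\le1/2$. Moreover,

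$$\mathbb E_tz=\eta\mu_t(\boldsymbol a),\qquad\mathbb E_tz^2\le\frac{\eta^2}{q(\boldsymbol a)}+\frac{w_{\boldsymbol a}^2}{12k}\le v .$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E_te^{-z-v}\le(1-\eta\mu_t(\boldsymbol a)+v)e^{-v}\le e^{-\eta\mu_t(\boldsymbol a)},\qquad\mathbb E_te^{z+v}\le1+\eta\mu_t(\boldsymbol a)+4v.\tag{4}$$

Let $\bar x$ be player 1's score vector after the updates of the last round in $\mathcal G$. The first inequality in (4) gives a supermartingale, so for each $\boldsymbol a$,

$$\mathbb E\exp\Big(\eta\sum_{t\in\mathcal G}\mu_t(\boldsymbol a)-\bar x(\boldsymbol a)\Big)\le1 .$$

Summing over $\boldsymbol a$ and applying Jensen's inequality gives

$$\mathbb E\max_{\boldsymbol a}\Big(\eta\sum_{t\in\mathcal G}\mu_t(\boldsymbol a)-\bar x(\boldsymbol a)\Big)\le\log N.\tag{5}$$

Now let $\Phi=\log\sum_{\boldsymbol a}e^{x^1(\boldsymbol a)}$. We have $p_t^1\le2p^0\le8q$. By Jensen's inequality and the second inequality in (4), the expected increase of $\Phi$ in round $t$ is at most

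$$\eta\langle p_t^1,\mu_t\rangle+4\beta\sum_{\boldsymbol a}\frac{p_t^1(\boldsymbol a)}{q(\boldsymbol a)}\le\eta\langle p_t^1,\mu_t\rangle+\frac{64}T .$$

Hence $\mathbb E\max_{\boldsymbol a}\bar x(\boldsymbol a)\le\log N+64+\eta\,\mathbb E\sum_{t\in\mathcal G}\langle p_t^1,\mu_t\rangle$. Add this to (5) and divide by $\eta$. $\square$

For $t\in\mathcal G$, define the *intended action* $\boldsymbol c_t$. It is $\boldsymbol a$ in a sample round for $\boldsymbol a$, player 1's draw in a free round, and $\boldsymbol c$ in a check round. Its conditional law is

$$q+\alpha(2p_t^1-p^0)+\frac{p^0}k=(1-\gamma)p_t^1+\frac\gamma N.\tag{6}$$

Call a round *lost* if it lies in $\mathcal G$ and $\boldsymbol a_t\ne\boldsymbol c_t$, or if it is part of a message following a check round in $\mathcal G$.

**Lemma 9.** *The expected number of lost rounds is at most $CL^{3/2}\rho$.*

**Proof.** Sample rounds are never lost.

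*Free rounds.* In correlated sampling, the first pair accepted by some player is accepted by all with probability

$$\frac{\sum_{\boldsymbol a}\min_i\nu^i(\boldsymbol a)}{\sum_{\boldsymbol a}\max_i\nu^i(\boldsymbol a)}.$$

The denominator is at least one. So the round is lost with probability at most

$$\sum_{\boldsymbol a}\big(\max_i\nu^i(\boldsymbol a)-\min_i\nu^i(\boldsymbol a)\big)\le4\sum_{\boldsymbol a}\max_i|p^i(\boldsymbol a)-p^1(\boldsymbol a)| .$$

Put $B=\sum_{\boldsymbol a}p^0(\boldsymbol a)b_{\boldsymbol a}$ and $d=x^i-x^1$. Along the segment from $x^1$ to $x^i$, the normalized weights $p$ satisfy $p\le2p^0$ by (3). The derivative of $p(\boldsymbol a)$ along the segment is $p(\boldsymbol a)(d(\boldsymbol a)-\langle p,d\rangle)$. Therefore

$$|p^i(\boldsymbol a)-p^1(\boldsymbol a)|\le2p^0(\boldsymbol a)(b_{\boldsymbol a}+2B),$$

and the round is lost with probability at most $24B$. By (1), the Cauchy–Schwarz inequality and $\sum_{\boldsymbol a}n_{\boldsymbol a}\le kL$,

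$$B\le8\sigma\eta\sqrt L\sum_{\boldsymbol a}\sqrt{n_{\boldsymbol a}}\le8\sigma\eta L\sqrt{Nk}.$$

Free rounds thus contribute at most $192\,\sigma\eta LT\sqrt{Nk}$.

*Check rounds and messages.* Since $U$ is fresh, a check round flags $\boldsymbol a$ with probability at most

$$\frac{2b_{\boldsymbol a}}{w_{\boldsymbol a}}=4\sigma\eta\sqrt{LNT}\,\sqrt{\frac{n_{\boldsymbol a}}{kq(\boldsymbol a)}} .$$

Given the start of a block, the expected number of sample rounds for $\boldsymbol a$ before its check round is at most $kq(\boldsymbol a)$. By Jensen's inequality, a block produces at most $4\sigma\eta N\sqrt{LNT}$ flags in $\mathcal G$ in expectation. The expected number of blocks that start in $\mathcal G$ is at most $1+T/k\le2T/k$. Each flag accounts for at most $L+1$ lost rounds. These rounds therefore contribute at most $16\,\sigma\eta L^{3/2}(NT)^{3/2}/k$.

By the choice of $k$, both $T\sqrt{Nk}$ and $(NT)^{3/2}/k$ are at most $2N^{5/6}T^{7/6}$. The lemma follows because $\sigma\eta N^{5/6}T^{7/6}\le\eta\rho^2=\rho$. $\square$

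We now add up the costs. By (6), replacing $\langle p_t^1,\mu_t\rangle$ with $\mu_t(\boldsymbol c_t)$ in Lemma 8 costs at most $\gamma T\le8L\rho$. Each lost round costs at most one. The failure event of Lemma 7 costs at most $4$. Hence

$$R_T\le(2\log N+64)\rho+8L\rho+CL^{3/2}\rho+4 ,$$

which proves Theorem 1. $\square$

### 4.2 Proof of Theorem 2

The adversary hides a slow random walk and penalizes the team whenever its mixed action is far from the walk. The difficulty is that an adversary who reacts to the players can carry information between them, since one player could signal to another through the reaction. To prevent this, our adversary responds to a *default* sequence of actions, computed without the current step of the walk. As soon as the team leaves the default, the adversary stops until the next step. We show that staying on the default and leaving it are both costly.

The symbols $k$ and $w$ are redefined in this subsection. Player 1 is the noisy player in (b) and the player who ignores its rewards in (c).

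**Rewards.** Let $\mathbf 1=(1,\dots,1)$ and $\mathbf 2=(2,\dots,2)$. Put $s(\mathbf 1)=1$, $s(\mathbf 2)=-1$, and $s(\boldsymbol a)=0$ otherwise. The adversary chooses $r_t\in[-\epsilon,\epsilon]$ and sets

$$\mu_t(\boldsymbol a)=\tfrac12+s(\boldsymbol a)r_t-\tfrac14\mathbb I\{s(\boldsymbol a)=0\}.$$

We will have $\epsilon\le1/4$, so all means lie in $[1/4,3/4]$.

A noisy reward with mean $\mu$ has the law $F_\mu$ of $\mu+\xi$. Here $\xi$ has density $f(x)=h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$, with $h=\sigma/4$. This law is $\sigma$-subgaussian and supported in $[0,1]$.

Since $\|(\sqrt f)'\|_2=2\pi/\sigma$, the Hellinger distance $\|\sqrt{dF_\mu}-\sqrt{dF_{\mu'}}\|_2$ is at most $7|\mu-\mu'|/\sigma$. This distance bounds total variation, and its square is subadditive over products. Thus

$$\mathrm{TV}\Big(\bigotimes_tF_{\mu_t},\bigotimes_tF_{\mu_t'}\Big)\le\frac7\sigma\Big(\sum_t(\mu_t-\mu_t')^2\Big)^{1/2}.\tag{7}$$

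We use no other property of the noise. Bernoulli rewards with means in $[1/4,3/4]$ satisfy (7) with $\sigma=1/2$, so the proof covers them too.

**Parameters.** Let

$$k=\lceil30T^{1/3}\rceil,\qquad w=96/k,\qquad J=\lfloor T/k\rfloor .$$

Then $w\le1/2$, $J\ge T/(2k)$ and $Jw^2\le3/8$. For (a) and (b), set

$$\epsilon=2^{-14}\sqrt\sigma\,k^{-1/4},\qquad\Lambda=\max\{1,\,7\epsilon\sqrt k/\sigma\}.$$

For (c), set $\epsilon=2^{-14}$ and $\Lambda=1$. In all cases,

$$\epsilon\Lambda\le2^{-14}.\tag{8}$$

**The walk.** Divide the first $Jk$ rounds into $J$ blocks of length $k$. At the start of block $j$ the adversary draws a fresh $u_j$, uniform on $[-1,1]$. Let $\theta_0=0$. Block $j$ is *active* if $|\theta_{j-1}|\le1/2$, and then $\theta_j=\theta_{j-1}+wu_j$. Otherwise $\theta_j=\theta_{j-1}$. Outside active blocks, $r_t=0$.

The walk is a martingale in $[-1,1]$ with $\mathbb E\theta_j^2\le Jw^2/3\le1/8$. By Chebyshev's inequality, each block is active with probability at least $1/2$.

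The better of $\mathbf 1$ and $\mathbf 2$ earns $T/2+|\sum_tr_t|\ge T/2+\theta_J\sum_tr_t$. For $t$ in block $j$, the later steps of the walk have conditional mean zero, so $\mathbb E[\theta_Jr_t]=\mathbb E[\theta_jr_t]$. Therefore

$$R_T\ge\sum_{j=1}^J\mathbb EG_j,\qquad G_j=\sum_{t\text{ in block }j}\Big[r_t\big(\theta_j-s(\boldsymbol a_t)\big)+\tfrac14\mathbb I\{s(\boldsymbol a_t)=0\}\Big].\tag{9}$$

**The adversary within a block.** Suppose the adversary has been defined before block $j$. Condition on $u_1,\dots,u_{j-1}$ and on all coins and joint actions before the block, and suppose that the block is active. This conditioning remains in force through Lemma 11.

By Lemma 6, the private histories at the start of the block are independent. They are also independent of $u=u_j$ and of the block's coins. Renumber the block's rounds $1,\dots,k$, and write $\omega=(\omega_1,\dots,\omega_k)$.

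We will define defaults $\boldsymbol d_t\in\{\mathbf 1,\mathbf 2\}$, with $\boldsymbol d_t$ a function of $\omega_1,\dots,\omega_t$ alone. Given $\boldsymbol d_t$, put

$$m_t=\mathbb E[s(\boldsymbol d_t)\mid\omega_1,\dots,\omega_{t-1}],\qquad\bar r_t(u)=\epsilon\operatorname{clip}\Big(\frac{\theta_{j-1}+wu-m_t}w\Big),$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$.

The *rehearsal* of player $i$ at $u$ is a simulated run of its strategy, starting from its private history. The player is shown the coins $\omega_t$, the joint actions $\boldsymbol d_t$, and fresh rewards with means $\frac12+s(\boldsymbol d_t)\bar r_t(u)$. These rewards are noisy or exact, as they are for that player in the real game. The rehearsal stops at the first round $\tau_i$ in which the player's arm differs from $\boldsymbol d_{\tau_i}[i]$, with $\tau_i=\infty$ if there is none. Its outcome is

$$Z_i=\begin{cases}\infty&\text{if }\tau_i=\infty,\\ \tau_i&\text{if the arm pulled in round }\tau_i\text{ is }1\text{ or }2,\\ \bot&\text{otherwise.}\end{cases}$$

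We can now define the defaults by induction on $t$. Consider the rehearsal of player 1 at $u=0$. Up to its choice in round $t$, it involves only $\boldsymbol d_1,\dots,\boldsymbol d_{t-1}$ and $m_1,\dots,m_{t-1}$. Take the probability, given $\omega_1,\dots,\omega_t$, that this rehearsal reaches round $t$ and pulls arm 2 there. Set $\boldsymbol d_t=\mathbf 2$ if this probability exceeds $1/2$, and $\boldsymbol d_t=\mathbf 1$ otherwise.

Write $P_{u,\omega}$ for the law of the rehearsals at given $u$ and $\omega$. For either value of $\boldsymbol d_t$,

$$P_{0,\omega}(Z_1=t)\le\tfrac12\qquad(1\le t\le k).\tag{10}$$

In the real game, let $\tau$ be the first round of the block with $\boldsymbol a_t\ne\boldsymbol d_t$, or $\infty$ if there is none. The adversary plays

$$r_t=\bar r_t(u)\,\mathbb I\{\tau\ge t\}.$$

This is a legal choice, because it uses only $u$ and earlier coins and joint actions.

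Given $u$ and $\omega$, the real game can be generated from $M$ independent rehearsals, up to and including the choices of round $\tau$. Under this coupling $\tau=\min_i\tau_i$.

Let $D$ be the event that $\tau\le k$ and $s(\boldsymbol a_\tau)=0$, so that the team miscoordinates when it leaves the default. If $D$ does not occur, either nobody leaves the default or all players switch to the other special action in the same round. Thus

$$D^c\subseteq\{Z_1=Z_2\ne\bot\}.\tag{11}$$

**Lemma 10.** $P(\tau\le k)\le\frac14+128\Lambda\,P(D)$.

**Proof.** It suffices to prove this conditionally on $\omega$. The defaults are then fixed, and $u$ enters player 1's rehearsal only through its rewards. Each $\bar r_t$ is $\epsilon$-Lipschitz in $u$. By (7), each function $u\mapsto P_{u,\omega}(Z_1=z)$ is $\Lambda$-Lipschitz. In case (c) these functions are constant. Hence

$$g(u)=\max_{z\ne\bot}P_{u,\omega}(Z_1=z)$$

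is $\Lambda$-Lipschitz. By (11) and the independence of the rehearsals,

$$P_{u,\omega}(D^c)\le\sum_{z\ne\bot}P_{u,\omega}(Z_1=z)\,P_{u,\omega}(Z_2=z)\le g(u).$$

Suppose first that $g(u_0)\le3/4$ for some $u_0\in[-1,1]$. Then $g\le7/8$ on a subinterval of $[-1,1]$ of length $1/(8\Lambda)$. So $P(D\mid\omega)\ge1/(128\Lambda)$, and the claimed bound exceeds one.

Otherwise the sets $\{u:P_{u,\omega}(Z_1=z)>3/4\}$, for $z\ne\bot$, cover $[-1,1]$. They are disjoint and relatively open, so by connectedness one of them is the whole interval. By (10), it must be the one with $z=\infty$. By (11), the event $\tau\le k$ implies $D$ or $Z_1\ne\infty$. Therefore $P(\tau\le k\mid\omega)\le\frac14+P(D\mid\omega)$. $\square$

**Lemma 11.** *For an active block, $\mathbb EG_j\ge\epsilon$.*

**Proof.** Before round $\tau$ we have $\boldsymbol a_t=\boldsymbol d_t$, and after it $r_t=0$. In round $\tau$, replacing $r_ts(\boldsymbol a_t)$ by $r_ts(\boldsymbol d_t)$ changes the sum by at most $2\epsilon$. So

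$$G_j\ge\sum_{t=1}^k\mathbb I\{\tau\ge t\}\,\bar r_t(u)\big(\theta_j-s(\boldsymbol d_t)\big)-2\epsilon+\tfrac14\mathbb I_D .$$

The coin $\omega_t$ is independent of $u$ and everything before round $t$. In expectation we may therefore replace $s(\boldsymbol d_t)$ by $m_t$:

$$\mathbb EG_j\ge\sum_{t=1}^k\mathbb E\big[\mathbb I\{\tau\ge t\}\,\bar r_t(u)(\theta_j-m_t)\big]-2\epsilon+\tfrac14P(D).\tag{12}$$

The product $\bar r_t(u)(\theta_j-m_t)$ is always nonnegative. It is at least $\epsilon w/4$ when $|\theta_j-m_t|\ge w/2$. This event has probability at least $1/2$, since $\theta_j$ is uniform on an interval of length $2w$ and is independent of $m_t$.

If $P(D)\le1/(1024\Lambda)$, Lemma 10 gives $P(\tau\le k)\le3/8$. Each term of the sum in (12) is then at least

$$\frac{\epsilon w}4\Big(\frac12-\frac38\Big)=\frac{\epsilon w}{32}.$$

Since $wk=96$, the sum is at least $3\epsilon$.

If $P(D)>1/(1024\Lambda)$, then $\frac14P(D)\ge4\epsilon$ by (8). In both cases $\mathbb EG_j\ge\epsilon$. $\square$

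Inactive blocks have $G_j\ge0$. By (9) and Lemma 11,

$$R_T\ge\frac{J\epsilon}2\ge\frac{T\epsilon}{4k}.$$

Since $k\le31T^{1/3}$, this is at least $c\sqrt\sigma\,T^{7/12}$ in cases (a) and (b), and at least $cT^{2/3}$ in case (c). $\square$

### 4.3 Proof of Proposition 4

In each round, the adversary determines which of $\mathbf 1$ and $\mathbf 2$ is less likely to be played, given the past joint actions. It pays $1$ on that action and $0$ on all others.

By Lemma 6, the players' choices are conditionally independent. Let $x$ and $x'$ be the conditional probabilities that players 1 and 2 pull arm 1. The conditional probabilities of $\mathbf 1$ and $\mathbf 2$ have product at most $x(1-x)x'(1-x')\le1/16$, so the smaller is at most $1/4$. The team thus earns at most $T/4$ in expectation, while one of $\mathbf 1$ and $\mathbf 2$ earns at least $T/2$. $\square$

## 5 Conclusions and Future Work

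Private copies of the reward are essentially free in a stationary environment, but they have a polynomial price in a reactive one. With public coins the minimax regret is $\tilde\Theta(\sqrt T+\sqrt\sigma\,T^{7/12})$. A deviation signal attains this rate when it is used to announce doubtful roundings, and no other use of the actions gives a better exponent.

Our bounds match in $T$ and $\sigma$ up to logarithms. They do not determine the dependence of the second term on $N$, which lies between a constant and $N^{5/12}$ up to logarithms. Theorem 2 also holds when the players cannot see each other's actions, but the algorithm does not apply there. Finally, the lower bound uses the fact that the adversary sees the past coins, so it makes no claim about teams that share a permanently secret seed.
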